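# The typical number of limit cycles in diluted asymmetric neural networks at large connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ binary neurons updated synchronously on a random $c$-regular graph, with independent Gaussian couplings in the two directions of each link. Numerical work indicates that such networks have exponentially many limit cycles of length four, and leaves open whether rare motifs destroy these cycles as $N\to\infty$. We prove that no tree motif can do so, whatever its couplings, provided local fields never vanish. We then prove that, for large fixed $c$, the number of 4-cycles is $\exp[N(4/(\pi^2c)+O(c^{-3/2+o(1)}))]$. This holds as $N\to\infty$ with a probability that tends to one as $c$ grows. At fixed $c$ the exceptional probability cannot be removed.

## I. Introduction

In a recurrent network with deterministic dynamics, every input ends on a limit cycle. The number of these cycles is therefore a basic measure of how many responses a given wiring can hold. For random couplings, its study goes back to the count of fixed points by Tanaka and Edwards [3]. Hwang et al. [2] extended that computation to longer cycles. For fully connected, fully asymmetric networks, their saddle point gives zero exponential growth rate, or complexity, at every fixed length.

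Dilution appears to change this [4]. Hwang, Lanza, Parisi, Rocchi, Ruocco and Zamponi [1] studied sparse graphs with bidirectional links and found a two-neuron motif that forces all cycle lengths to be multiples of four. Using belief propagation (BP) for $N\le 1000$, they measured a positive complexity $\Sigma_4$, fitted by $c^{-1.4}$. They also noted that rarer motifs might forbid 4-cycles as well. One such motif of positive density would remove every 4-cycle from a large network.

The general rigorous results we know concern exactly symmetric or antisymmetric couplings, for which periods divide two or four [5]. Recent work treats fixed points of sparse Boolean networks [6] and architectures designed to have many cycles [7]. We know of no earlier proof that the fully asymmetric networks of [1] have even one 4-cycle in the thermodynamic limit at large $c$.

Here we show that no tree motif forbids period four, and that at large fixed connectivity the typical complexity is asymptotic to $4/(\pi^2c)$. The proof uses a second moment with marginals prescribed by local types, an idea developed for random satisfiability [8]. The comparison of node and link entropies is in the spirit of [9], and the last step is small subgraph conditioning [10].

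## II. Model

Neurons $\sigma_i\in\{\pm1\}$ sit on the nodes of a graph and evolve by
$$\sigma_i^{t+1}=\operatorname{sgn}\Big(\sum_{j\in\partial i}J_{ij}\sigma_j^t\Big).\tag{1}$$
Let $n_L$ be the number of cycles of length $L$. Then $Z_L=\sum_{L'|L}L'n_{L'}$ counts the $L$-periodic trajectories. In the *random regular (RR) ensemble*, the graph is uniform among simple $c$-regular graphs on $N$ nodes, and all couplings $J_{ij},J_{ji}$ are independent standard Gaussians. This is the case $\epsilon=1$ of [1].

We mostly work in the pairing model. Each node has $c$ half-edges $h$, each carrying a coupling $J_h$ and matched to a partner $\bar h$ by a uniform matching. The graph is simple with probability bounded away from zero, and conditioning on this gives the RR ensemble. The *row* of a node is its vector $J=(J_h)$, and $u=J/|J|$.

We put $\kappa=2/\pi$ and $Q=\{\pm1\}^{\mathbb Z_4}$. The limit $N\to\infty$ is taken first, and "w.h.p." refers to it. We write $A\lesssim B$ or $A=\tilde O(B)$ for $|A|\le c^{o(1)}B$ as $c\to\infty$. Constants $C$ do not depend on $c$. Entropy is $H$, relative entropy is $D$, and $|\Delta|$ is the total variation norm of a signed measure. We often use Pinsker's inequality and
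$$D(\tilde P\|P)\ge E_{\tilde P}\ln G-\ln E_PG\qquad(G\ge0).\tag{2}$$

## III. Results

### A. Motifs and cycles of length four

**Theorem 1.** *Consider a finite forest without isolated nodes, with arbitrary nonzero couplings in both directions of each link. If no sum $\sum_{j\in\partial i}\pm J_{ij}$ vanishes, then $Z_4>0$.*

If a set of nodes evolves independently of the rest of a network, deleting its incoming couplings does not change its dynamics. So no such motif spanning a tree can forbid period four.

*Proof.* Root each tree. The values $(\sigma^0,\sigma^2)$ at even depth and $(\sigma^1,\sigma^3)$ at odd depth obey a closed system of equations. A solution of this system, shifted by one time step, supplies the remaining values.

Encode a pair $(z,z')$ as $x=\frac12(z+z',z-z')\in\{\pm e_1,\pm e_2\}$, and say that $\pm e_k$ is in *channel* $k$. Put $K_{ij}=\operatorname{diag}(J_{ij},\pm J_{ij})$, with $+$ if $i$ has odd depth and $-$ otherwise. The equation at $i$ says that the component of $\sum_jK_{ij}x_j$ along $x_i$ exceeds the modulus of its other component. Call the difference the *margin*. On each link, $K_{ij}K_{ji}$ is positive in exactly one channel.

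Let $i$ have parent $p$. Say that $i$ *supports* $p$ if $x_p\cdot K_{pi}x_i=|J_{pi}|$. We prove two statements by induction from the leaves:

1. For every $x_p$, the equations in the subtree of $i$ have a solution.
2. There is a channel $k(i)$ such that, when $x_p$ is in that channel, some solution has $i$ supporting $p$.

Let $A_k$ be the sum of $|J_{ij}|$ over the children $j$ with $k(j)=k$. If $x_i$ is in channel $k$, let these children support $i$ and solve the other subtrees arbitrarily. The children then give a margin of at least $A_k-A_{3-k}$.

Suppose $A_k-A_{3-k}>|J_{ip}|$ for some $k$. Then both values $x_i=\pm e_k$ work for every $x_p$, and we take $k(i)=k$.

Otherwise $|A_1-A_2|<|J_{ip}|$, and $x_i=K_{ip}x_p/|J_{ip}|$ works for every $x_p$. This choice supports $p$ in the channel where $K_{pi}K_{ip}>0$.

At a root the first case applies, with $J_{ip}=0$. ∎

Loops behave differently.

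**Proposition 2.** *In the RR ensemble with any fixed $c\ge3$, $\liminf_N\mathbb P(Z_4=0)>0$.*

*Proof.* With probability bounded away from zero, the graph contains a square. With positive probability, each node of the square has one dominant coupling, coming from its predecessor, and these four couplings have negative product. Then $\sigma_i^{t+4}=-\sigma_i^t$ on the square. ∎

Thus $\mathbb E\ln Z_4=-\infty$, and the quenched complexity has to be understood as a typical value.

### B. Thermodynamic limit of the random regular graph

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $\delta>0$, let $L$ be a multiple of four, and let $c\ge c_0(\delta,L)$. In the RR ensemble,*
$$\frac4{\pi^2c}-c^{-3/2+\delta}\le\frac{\ln n_4}N\le\frac{\ln Z_L}N\le\frac4{\pi^2c}+c^{-3/2+\delta}$$
*with probability at least $1-e^{-(\ln c)^2/C}-o(1)$ as $N\to\infty$.*

When $4\nmid L$, the motif of [1] gives $Z_L=0$ w.h.p. So the growth rate of $Z_L$ is determined to leading order in $1/c$ for every fixed $L$.

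The constant has a simple interpretation. A neuron hears its own state again after two steps, through its neighbours. This echo has a random strength $\eta_i$, of variance about $\kappa^2/c$, and multiplies the number of 4-periodic trajectories by $(1+\eta_i^2)^2$. That gives $2\kappa^2/c$ per node, of which half is removed because every link is counted twice.

The proof occupies the appendices. Appendix A gives the upper bound and excludes strongly correlated pairs of cycles. Appendix B analyses one neuron. Appendix C freezes the atypical neurons by Theorem 1 and builds exactly consistent marginals on the others. Appendix D proves an entropy inequality for two replicas, from which Appendix E deduces the lower bound.

## IV. Conclusion

At large fixed connectivity, dilution with bidirectional links creates exponentially many attractors in a fully asymmetric network. This confirms the main finding of [1] in that regime, and no fixed length outnumbers the 4-cycles at leading order. The asymptotic decay exponent is $1$, so the value $1.4$ describes a pre-asymptotic range.

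We have not treated small $c$, other symmetry parameters, lengths growing with $N$, or basins of attraction. Nor do we prove that $N^{-1}\ln n_4$ converges within the window of Theorem 3.

## Appendix A: Annealed bounds

The *overlaps* of a trajectory, or of a pair of trajectories, are the numbers $N^{-1}\sum_i\sigma_i^t\sigma_i^s$ for distinct time slices $t,s$.

**Proposition A.** *Each of the following has expectation at most $\exp[N(\kappa^2/c+\tilde O(c^{-3/2}))]$:*

*(a) $Z_L$, for fixed $L$;*

*(b) the number of pairs of 4-periodic trajectories whose own overlaps are at most $1/2$ in modulus, and which have a mutual overlap of modulus above $Cc^{-1/2}$, for a suitable $C$.*

*Proof.* Let $T$ be $\mathbb Z_L$ in (a) and two copies of $\mathbb Z_4$ in (b). Consider a node labelled $x\in\{\pm1\}^T$, with neighbours labelled $\mathbf y=(y_1,\dots,y_c)$. It obeys (1) with the probability $K(x|\mathbf y)$ that a centred Gaussian vector of covariance $\hat\Gamma=c^{-1}\sum y_hy_h^\top$ has signs $(x^{t+1})_t$. This is continuous in $\hat\Gamma$ and smooth near the identity. Put
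$$w(x,y)=\frac\kappa c\sum_{t<s}x^{t+1}x^{s+1}y^ty^s .$$

Let $p$ be within $\tilde O(c^{-1/2})$ of uniform, and let $g\lesssim1/c$ satisfy $E_pg(x,\cdot)=0$. Changing the laws of the $y_h$ one at a time and expanding $K$ to first order gives
$$\sum_xE_{(p(1+g(x,\cdot)))^{\otimes c}}K(x|\mathbf y)=1+c\langle g,w\rangle+\tilde O(c^{-3/2}).\tag{A1}$$
Inner products refer to the uniform law. The formula also holds with the time shift replaced by any signed permutation.

Let $\nu$ be the empirical law of $(x,\mathbf y)$, symmetrized in the $y_h$. Let $\mu$ be the symmetric law of $(x,y_1)$, $p$ the law of $x$, and $\Gamma=E_pxx^\top$. Counting pairings (see [9]), the expected number of solutions with law $\nu$ is at most $N^{O(1)}e^{N\Xi}$, where
$$\Xi=H(\nu)-\tfrac c2H(\mu)+E\ln K=\tfrac c2I-D_0 .$$
Here $I$ is the mutual information of $x$ and $y_1$, and $D_0=D(\nu\|p^{\otimes c}K)$. There are polynomially many $\nu$, and we may assume $\Xi\ge0$.

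*Step 1: overlaps are near $0$ or $\pm1$.* Let $\lambda=E\ln K+H(p)\le C$. Since $D_0+\lambda=D(\nu\|p^{\otimes(c+1)})\ge cI$, we have
$$D_0\le\lambda,\qquad cI\le2\lambda.\tag{A2}$$
By (2) and Hoeffding's inequality, $E|\hat\Gamma-\Gamma|^2\le C/c$. Continuity of $K$ and Gibbs' inequality then give $\lambda\to0$ as $c\to\infty$. By Pinsker's inequality,
$$\Gamma_{t+1,s+1}=\kappa\arcsin\Gamma_{ts}+o(1).$$
The increasing map $\kappa\arcsin$ has only the periodic points $0,\pm1$. So each entry is near one of these values, and the value is invariant under the shift.

Call $t,s$ equivalent if $\Gamma_{ts}\approx\pm1$, and choose a set $R$ of representatives. Let $\delta=o(1)$ be the largest probability of $x^t\ne\pm x^s$, with the appropriate sign, over equivalent slices.

*Step 2: $\delta\le Cc^{-3/2}$.* Bound $K$ by the probability of the constraints at the times in $R$. Their covariance is near the identity, so the logarithm of this probability is at most its tangent at $\Gamma$ plus $C|\hat\Gamma-\Gamma|^2$. The linear term has mean $O(\sqrt I)$. Given the slices in $R+1$, the others have entropy $O(\delta\ln\frac1\delta)$. Thus $\lambda\le C(\sqrt I+1/c+\delta\ln\frac1\delta)$, and (A2) gives
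$$\lambda\le C(1/c+\delta\ln\tfrac1\delta).$$

Take $t,s$ attaining $\delta$. Under $p^{\otimes c}K$, the slices $t+1,s+1$ disagree with probability at least
$$C^{-1}E\sqrt{\mathrm{Bin}(c,\delta)/c}\ \ge\ C^{-2}\min(\sqrt\delta,\delta\sqrt c).$$
This is much larger than $\delta$, which bounds the same probability under $\nu$. Hence $\min(\sqrt\delta,\delta\sqrt c)\le CD_0\le C\lambda$.

The two bounds force $\delta\le Cc^{-3/2}$, so $\lambda\le C/c$ and $I\le C/c^2$. Apply Pinsker's inequality again, using that $\kappa\arcsin$ contracts near $0$. The small entries of $\Gamma$ are then $O(c^{-1/2})$, and the law $\bar p$ of $\bar x=(x^t)_{t\in R}$ is within $O(c^{-1/2})$ of uniform.

In case (b), some slices of the two replicas must therefore be equivalent, and we can take $R$ to be the first replica. In both cases the shift induces a signed cyclic permutation $\pi$ of $R$.

*Step 3: the constant.* Bars denote projection to $R$, and $\bar K,w$ are now defined with $\pi$. Subadditivity and the symmetry of $\mu$ give
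$$H(\nu)-H(\bar\nu)\le H(x|\bar x)+cH(y_1|x,\bar y_1),\qquad H(\mu)-H(\bar\mu)\ge2H(y_1|x,\bar y_1).$$
Also $E\ln K\le E\ln(\bar K+c^{-2})+C\delta\ln c$. Therefore
$$\Xi\le\tfrac c2\bar I-D\big(\bar\nu\,\|\,\bar p^{\otimes c}(\bar K+c^{-2})\big)+\tilde O(c^{-3/2}).$$

Write $\bar\mu=(\bar p\otimes\bar p)(1+v)$, where $v$ is symmetric and $O(1/c)$. Let $g$ be $v-w$, centred in $y$. Apply (2) with $G=\prod_h(1+g(\bar x,\bar y_h))$, and then (A1). Up to $\tilde O(c^{-3/2})$,
$$\Xi\le\tfrac c4\|v\|^2-\tfrac c2\|v-w\|^2\le\tfrac c2\langle w,w^\top\rangle .$$
At most two pairs $\{t,s\}$ are preserved by the square of a cyclic permutation. So $\langle w,w^\top\rangle\le2\kappa^2/c^2$, with equality for the shift on $\mathbb Z_4$. ∎

Markov's inequality now gives the upper bound in Theorem 3.

## Appendix B: A single neuron

Put $\ell=\ln c$ and fix a small absolute constant $\gamma_0$. A row is *regular* if:

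- $|J_h|\le\ell$ for all $h$, and $\big||J|^2-c\big|\le\ell\sqrt c$;
- for each $s\in[0,c^{20}]$, all but $c/8$ indices satisfy $|\sin u_hs|\ge\gamma_0\min(1,s/\sqrt c)$.

A Gaussian row is regular with probability at least $1-e^{-\ell^2/C}$, even given one entry in $[-\ell,\ell]$. For $s\le\sqrt c$, use the entries with $0.01\le|J_h|\le2$. For larger $s$, use Chernoff's bound on a net of polynomial size.

Fix a regular row. If $|U|\ge c/4$, the characteristic function of a random sum $\sum_{h\in U}\pm u_h$ is at most $e^{-\min(s^2,c)/C}$ for $|s|\le c^{20}$. By Esseen's smoothing inequality, its distribution function is within $c^{-10}$ of a *smooth* function. By this we mean one whose derivatives of each order are bounded independently of $c$.

Let $d\le8$, let $P=\bigotimes P_h$ be a law of independent $y_h\in\{\pm1\}^d$, and put $Y=\sum u_hy_h$. Let $\Psi$ be the event that $Y$ lies in the positive orthant, and $F(P)=P(\Psi)$. Other orthants reduce to this one by sign changes.

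For signed measures $\Delta=(\Delta_h)$, put $\langle\Delta_h\rangle=\int y\,d\Delta_h$ and
$$r(\Delta)=\sum u_h\langle\Delta_h\rangle,\qquad q(\Delta)=\text{off-diagonal part of }\sum u_h^2\!\int yy^\top d\Delta_h,$$
$$\|\Delta_h\|=c^{-1/2}|\langle\Delta_h\rangle|+c^{-1}|\Delta_h|,\qquad\rho(\Delta)^2=c\sum\|\Delta_h\|^2 .$$
Norms and inner products of symmetric matrices are summed over $t<s$. Note that $|r|$, $|q|$ and $\sum\|\Delta_h\|$ are all $\lesssim\rho$.

With $\Phi$ the Gaussian distribution function, the multivariate Berry–Esseen theorem [11] gives
$$\Big|P(Y+z>0)-\prod_t\Phi(z_t+r_t(P))\Big|\lesssim\theta_0(P):=c^{-1/2}+|q(P)|+c^{-1}\sum|\langle P_h\rangle|^2 .\tag{B1}$$

Call $P$ *spread* if $P_h\ge\frac12\cdot$uniform for at least $0.9c$ indices. Let $\partial_h$ denote the derivative in $P_h$ along a measure $\Delta_h$ of mass zero.

**Lemma B1.** *(a) Suppose the segment from $P$ to $P+\Delta$ is spread, and put $\mathsf d=|r(\Delta)|+|q(\Delta)|+c^{-1/2}\sum\|\Delta_h\|$. Along the segment, $F$ changes by $\tilde O(\mathsf d)$. The difference between the values of $F$ with $y_h$ fixed to $y$ and to $y'$ changes by $\tilde O(c^{-1/2}(\mathsf d+\|\Delta_h\|))$.*

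*(b) If $P$ is spread and $\theta=\theta_0(P)+|r(P)|\lesssim c^{-1/20}$, then*
$$\partial_h\ln F=\sqrt\kappa\,u_h\mathbf 1\cdot\langle\Delta_h\rangle+\kappa u_h^2\sum_{t<s}\int y^ty^sd\Delta_h+\tilde O(\theta\|\Delta_h\|),\tag{B2}$$
$$\sum_{h\ne k}\partial_h\partial_k\ln F=-\kappa\big|r(\Delta)+\sqrt\kappa\,q(\Delta)\mathbf 1\big|^2+\kappa^2|q(\Delta)|^2+\tilde O(\theta\rho(\Delta)^2).\tag{B3}$$

*Proof.* Write each $P_h\ge\frac12\cdot$uniform as an equal mixture of the uniform law and another law. Except with probability $e^{-c/C}$, at least $c/4$ indices use the uniform part, and their sum has independent coordinates. So $z\mapsto P(Y+z>0)$ is within $Cc^{-10}$ of a smooth function $\Theta$.

The same holds with one or two indices deleted, which changes $\Theta$ by $\tilde O(c^{-1/2})$. By the Landau–Kolmogorov inequalities, smooth functions within $\varepsilon\ge c^{-1/2}$ of each other have derivatives within $\tilde O(\varepsilon)$. Put
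$$\mathcal L_h=\int\big[u_hy\cdot\nabla+\tfrac12(u_hy\cdot\nabla)^2\big]d\Delta_h .$$
Taylor's formula gives
$$\partial_hF=\mathcal L_h\Theta(0)+\tilde O(c^{-1/2}\|\Delta_h\|),\qquad\partial_h\partial_kF=\mathcal L_h\mathcal L_k\Theta(0)+\tilde O(c^{-1/2}\|\Delta_h\|\|\Delta_k\|).$$
Since $\sum\mathcal L_h=r(\Delta)\cdot\nabla+\sum_{t<s}q_{ts}(\Delta)\nabla_t\nabla_s$, integration along the segment proves (a).

For (b), use (B1) to replace $\Theta$ by $\prod\Phi(z_t)$. The terms $h=k$ can be added at a cost $\tilde O(\rho^2/c)$. Since $\Phi'(0)/\Phi(0)=\sqrt\kappa$ and $\Phi''(0)=0$, the $\nabla_t$ act as independent formal variables of mean $\sqrt\kappa$ and variance $-\kappa$. Then (B2) is the mean of $\mathcal L_h$, and (B3) is the variance of $\sum\mathcal L_h$. ∎

Call $P$ *standard* if $r(P)\lesssim c^{-1/2}$ and every $P_h$ is within $\tilde O(c^{-1/2})$ of uniform, except for at most one point mass. That index is never varied below. For standard $P$, let $\nu=P(\cdot|\Psi)$, with marginals $M_h$.

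**Lemma B2.** *Let the laws $M'_h$ satisfy $\varepsilon^2=\sum|M'_h-M_h|^2\lesssim1/c$. There is a standard $P'$ such that $\nu'=P'(\cdot|\Psi)$ has marginals $M'_h$ and $D(\nu'\|\nu)\le C\varepsilon^2$.*

*Proof.* Minimize $\ln E_\nu e^{\sum g_h(y_h)}-\sum E_{M'_h}g_h$ over functions $g_h$ of uniform mean zero. The gradient at $0$ has norm $O(\varepsilon)$.

On the ball $\|g\|_2\le c^{-1/4}$, the Hessian is a variance under the tilted law. In a unit direction its diagonal terms sum to $1+o(1)$. By (B3), its off-diagonal terms sum to at least $-\kappa-o(1)$. The function is therefore uniformly convex on this ball, and has a minimizer with $\|g\|_2\le C\varepsilon$. Take $P'_h\propto P_he^{g_h}$. ∎

**Lemma B3.** *Let $\tilde\nu\ll\nu$ have marginals $\tilde M_h=M_h+\Delta_h$, and write $r,q,\rho$ for their values at $\Delta$. Put $\mathcal E=D(\tilde\nu\|\nu)-\sum D(\tilde M_h\|M_h)$. Then*
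$$\mathcal E\ge-\tilde O\big(|q|+c^{-1/2}(1+\rho^2)\big).\tag{B4}$$
*If $\rho\le c^{-1/20}$, then also*
$$\mathcal E\ge\frac{\kappa|r|^2}{2(1-\kappa)}-\frac{\kappa^2}2|q|^2-\tilde O(c^{-1/20}\rho^2).\tag{B5}$$

*Proof.* For laws $M'_h=M_h+\Delta'_h$, put $\mathcal Y(s)=E_\nu\prod(1+s\Delta'_h/M_h)$. By (2),
$$\mathcal E\ge-\sum D(\tilde M_h\|M'_h)-\ln\mathcal Y(1).$$
Let $\epsilon_h=\int(P_h/M_h)\,d\Delta'_h$ and $P^s_h=P_h(1+s\Delta'_h/M_h)/(1+s\epsilon_h)$. Then
$$\mathcal Y(s)=\frac{F(P^s)}{F(P)}\prod(1+s\epsilon_h).$$
By (B2), $M_h/P_h=1+g_h$ with $g_h=\sqrt\kappa u_h\mathbf 1\cdot y+\tilde O(1/c)$. So $\dot P=dP^s/ds$ satisfies $\rho(\dot P)\lesssim\rho(\Delta')$ and, up to $\tilde O(c^{-1/2}\rho(\Delta'))$,
$$q(\dot P)=q(\Delta'),\qquad r(\dot P)+\sqrt\kappa\,q(\dot P)\mathbf 1=r(\Delta').\tag{B6}$$

For (B4), take $M'=\tilde M$ and work up to the error allowed there. Expanding $P_h/M_h=1-g_h+g_h^2+\tilde O(c^{-3/2})$ and using (B2) gives $\sum\epsilon_h=-\sqrt\kappa\,\mathbf 1\cdot r$. By (B1) and (B6), $F(P^1)=\prod\Phi(r_t)$.

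Since $\tilde\nu$ lives on $\Psi$, we have $r_t(\tilde M)\ge0$, whereas $r_t(M)=\sqrt\kappa+o(1)$. Hence $r_t\ge-1$, and we may take logarithms. This gives
$$\ln\mathcal Y(1)\le\sum_t\big[\ln2\Phi(r_t)-\sqrt\kappa r_t\big],$$
which is nonpositive because $\ln\Phi$ is concave.

For (B5), take $M'_h=\tilde M_h\,[1+u_h\beta\cdot(y-\langle\tilde M_h\rangle)]$ with $\beta=\kappa r/(1-\kappa)$. Up to errors that contribute $\tilde O(c^{-1/20}\rho^2)$,
$$\sum D(\tilde M_h\|M'_h)=\tfrac12|\beta|^2,\qquad r(\Delta')=r+\beta,\qquad q(\Delta')=q.$$
Every $P^s$ is spread, with $\theta\lesssim c^{-1/20}$.

We have $\mathcal Y(0)=1$ and $\mathcal Y'(0)=0$. As $\mathcal Y$ is affine in each factor, the diagonal terms of $(\ln\mathcal Y)''$ are nonpositive. The others are given by (B3) and (B6). So $\ln\mathcal Y(1)\le-\frac\kappa2|r+\beta|^2+\frac{\kappa^2}2|q|^2$, up to the same error, which proves (B5). ∎

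## Appendix C: BP marginals

### 1. Bad nodes

Let $\xi_h$ be $J_h$ rounded towards zero to a multiple of $1/c$, with $\xi_h=*$ if $|J_h|>\ell$. A node is *good* if its row is regular, no $\xi_{\bar h}$ equals $*$, and $|\sum_h\xi_h\xi_{\bar h}|\le\ell^3\sqrt c$.

A node is bad with probability at most $\vartheta=e^{-\ell^2/C}$, even given values in $[-\ell,\ell]$ on one of its links. Each link affects at most two nodes. By Finner's inequality [12], any $n$ given nodes are therefore all bad with probability at most $\vartheta^{n/2}$.

Let $B$ be the smallest set that contains the bad nodes and every non-backtracking walk of length at most six with both ends in $B$. Build it one walk at a time. Until a loop appears, each step merges components and adds at most five nodes. So at least a sixth of the nodes of each component are bad, including in the first component with a loop.

In both graph models, $n\le N$ given links are present with probability at most $(2c/N)^n$ [13]. There are at most $(eN)^n$ connected unicyclic graphs on $n$ of the nodes. Hence $B$ contains a loop with probability at most $\sum_n(4ec\,\vartheta^{1/12})^n$. It follows that in both models the event
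$$\mathcal G=\{B\text{ spans a forest and }|B|\le c^{-200}N\}$$
has probability at least $1-e^{-\ell^2/C}-o(1)$. We assume $\mathcal G$ from now on.

The same count for trees shows that component sizes have exponential tails. Membership in $B$ is thus determined by a bounded neighbourhood, up to arbitrarily small probability. Consequently, frequencies of local patterns converge to their probabilities on the infinite $c$-regular tree.

Let $V_k$ be the set of nodes at distance $k$ from $B$. By the definition of $B$, each node of $V_k$, $k\le3$, has exactly one link to $V_{k-1}$, and there are no links inside $V_1$ or $V_2$. Nodes at distance at least four are called *generic*.

Apply Theorem 1 to the forest on $B\cup V_1$, and **freeze** these nodes to a solution chosen by a fixed rule. All equations at $B$ are now satisfied.

### 2. Messages and marginals

Let $f_i$ be the multilinear extension of the update function of $i$. For a half-edge $h$ at $i$, put $\chi_h=\partial f_i/\partial z_h(0)$. With $\boldsymbol\chi=(\chi_{\bar k})_{k\in i}$, define
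$$\eta_i=f_i(\boldsymbol\chi),\qquad\chi'_h=\frac{\partial f_i}{\partial z_h}(\boldsymbol\chi),\qquad\eta_h=\eta_i-\chi'_h\chi_{\bar h}.$$
Neither $\chi'_h$ nor $\eta_h$ depends on $\chi_{\bar h}$.

For a regular row, (B2) gives $\chi_h=\sqrt\kappa u_h+\tilde O(1/c)$. A node $i\notin B$ is good and has at most one bad neighbour, so $\sum u_h\chi_{\bar h}\lesssim c^{-1/2}$. Lemma B1(a) then gives
$$\eta_i,\ \eta_h\lesssim c^{-1/2},\qquad\chi'_h=\chi_h+\tilde O(1/c).$$

The *state* of $h$ is $(a,b)\in Q^2$, the trajectories of its node and of the neighbour. The message
$$m_h(a,b)=(1+\eta_h^2)^{-2}\prod_t\big(1+\chi'_ha^{t+1}b^t+\eta_ha^{t+1}a^{t-1}\big)$$
is nonnegative and has mean one in $a$. Given the trajectory $a$ of $i$, consider two product laws of its inputs:
$$P^a_h(b)=\tfrac1{16}m_{\bar h}(b,a),\qquad P^\circ_h(b)=\tfrac1{16}\prod_t(1+\chi_{\bar h}b^{t+1}a^t).$$
If the neighbour is frozen, replace $P_h^a$ by the corresponding point mass. Let $\Psi$ be the event that $i$ obeys (1).

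Since $f_i$ is odd, $16F(P^\circ)=\prod_t(1+\eta_ia^{t+1}a^{t-1})$ exactly. With input $h$ fixed to $b$, this becomes $(1+\eta_h^2)^2m_h(a,b)$.

At unfrozen inputs, $\|P^a_h-P^\circ_h\|\lesssim c^{-3/2}$. Thus $P^a$ is standard, and
$$d_i:=c^{-1}+\max_a\big(|r(P^a-P^\circ)|+|q(P^a-P^\circ)|\big)\lesssim c^{-1/2}.$$
Define the laws $p_i^*(a)\propto\prod_t(1+\eta_ia^{t+1}a^{t-1})$ and $\mu_h^*(a,b)\propto m_h(a,b)m_{\bar h}(b,a)$. Lemma B1(a) gives, at unfrozen inputs $h$,
$$F(P^a)=p_i^*(a)+\tilde O(d_i),\qquad P^a(b_h=\cdot\,|\Psi)=\mu^*_h(\cdot|a)+\tilde O(c^{-1/2}d_i).\tag{C1}$$
On links outside $B$, the first marginal of $\mu_h^*$ is $p_i^*+\tilde O(c^{-3/2})$.

We now make the marginals exactly consistent.

- On $V_1$, let $p_i$ be the frozen point mass.
- On $V_2$, let $p_i$ be the conditional law under $\mu^*$ given the frozen neighbour.
- Elsewhere, let $p_i=p_i^*$.

On links from $V_1$ to $V_2$, put $\mu_h=p_i\otimes p_j$. On the other links $ij$ outside $B$, put
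$$\mu_h=\mu_h^*+p_i\otimes p_j-(\text{product of the marginals of }\mu_h^*).$$
Lemma B2 applies to $P^a$ with targets $\mu_h(\cdot|a)$. We have $\varepsilon\lesssim d_i$ at generic nodes, and $\varepsilon\lesssim c^{-1/2}$ on $V_1\cup V_2\cup V_3$.

Drawing $a$ from $p_i$, we obtain a law $\nu_i$ of the trajectories of $i$ and its neighbours, with link marginals exactly $\mu_h$. Its support consists of all configurations that obey (1) at $i$ and agree with the frozen values.

### 3. Entropy

Define $N\Sigma=\sum_iH(\nu_i)-\sum_eH(\mu_e)$, summed over nodes and links outside $B$. We claim that w.h.p.
$$\Sigma\ge\kappa^2/c-\tilde O(c^{-3/2}).\tag{P1}$$

Let $z_i=\sum_aF(P^a)$, $z_e=\langle m_h,m_{\bar h}^\top\rangle$, and $\nu_i^*=P^a1_\Psi/z_i$. By consistency the logarithms of the messages cancel, so
$$N\Sigma=\sum_i\big[\ln z_i-D(\nu_i\|\nu_i^*)\big]-\sum_e\big[\ln z_e-D(\mu_e\|\mu_e^*)\big]+O(c^{-100}N),$$
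with sums over generic nodes and the links between them.

By (C1) and Lemma B2, $z_i-1\lesssim d_i$ and $D(\nu_i\|\nu_i^*)\lesssim d_i^2$. Also $z_e-1\lesssim c^{-3/2}$, because the first-order terms of $m_h$ and $m_{\bar h}^\top$ are orthogonal. It remains to compute $\mathbb Ed_i^2$, $\mathbb Ez_i$ and $\mathbb Ez_e$ on the tree. These variables are bounded, and our estimates fail with probability below $c^{-100}$.

On the tree, the messages entering $i$ are independent of each other and of its row. The two messages on a link are also independent. Reversing $J_h$ reverses $\chi_h,\chi'_h$ and preserves $\eta_h$. Reversing the rest of the row does the opposite.

It follows that the summands of $r(P^a-P^\circ)$ are centred, and those of $q(P^a-P^\circ)$ have mean $\tilde O(c^{-2})$. All have size $\tilde O(c^{-3/2})$, so $\mathbb Ed_i^2\lesssim c^{-2}$. The same symmetries give
$$\mathbb Em_h(a,b)=1+w(a,b)+\psi(a)+\tilde O(c^{-3/2}),$$
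with $\psi\lesssim1/c$ centred. Using (A1),
$$\mathbb Ez_i=1+\frac{2\kappa^2}c+\tilde O(c^{-3/2}),\qquad\mathbb Ez_e=1+\frac{2\kappa^2}{c^2}+\tilde O(c^{-5/2}).$$
There are $c/2$ links per node, which proves (P1).

### 4. Types

A link is *free* if both ends are at distance at least three from $B$. Orient the free links by fair coins. The *record* of a node consists of $f_i$, whether its row is regular, and the list $(\xi_h,\xi_{\bar h},\chi_{\bar h})_h$.

The *type* $\tau$ of a free half-edge consists of the records at both ends, the positions of $h$ and $\bar h$ in their rows, and the orientation. There are finitely many types, and $\tau$ determines $\mu_h=\mu_\tau$, $\chi_h$ and $\chi_{\bar h}$. Write $\bar\tau$ for the reverse type and $N_\tau$ for the number of half-edges of type $\tau$.

Let $\mathcal D$ consist of all rows, the non-free links, and the types of the free half-edges. Any rematching that respects types preserves all records. It also preserves $B$, since a walk from $B$ to $B$ through a free link has length at least seven. So, given $\mathcal D$, the half-edges of types $\tau$ and $\bar\tau$ are matched by independent uniform bijections.

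A *box* is a node of $V_1$ together with its descendants in $V_2$ and $V_3$. A *unit* is a box or a generic node. Each unit $v$ has a law $\nu_v$, obtained for a box by gluing the $\nu_i$ along its tree. We need two more properties, which hold w.h.p.

**(P2)** Every type that occurs has $N_\tau=\Omega(N)$, and at most a fraction $c^{-100}$ of its half-edges lie in boxes.

Indeed, on the tree there is positive probability that a link has this type and that all nodes within distance one of it are good. Condition on the couplings of all links at these nodes. Our bounds on bad nodes still hold, so $B$ comes within distance three with conditional probability below $c^{-101}$. Convergence of frequencies gives (P2).

**(P3)** Let $v\in\mathbb R^N$ be supported on generic nodes. Let $\bar v=N^{-1}\sum v_i$, and let $v_\tau$ be the average of $v$ over the half-edges of type $\tau$. Then, summing over generic $i$,
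$$\sum_i\Big|\sum_{h\in i}\chi_h^2v_{\bar\tau(h)}-\kappa\bar v\Big|^2+\sum_i\Big|\sum_{h\in i}\chi_h\chi_{\bar h}v_{\bar\tau(h)}\Big|^2\lesssim c^{-1/3}|v|^2 .$$

To see this, note that $v_{\bar\tau(h)}$ is the conditional mean, given $\mathcal D$, of $v$ at the other end of $h$. By Jensen's inequality it suffices to prove the corresponding operator bounds w.h.p. on the graph itself. By Friedman's theorem [14], the adjacency matrix divided by $c$ is within $3c^{-1/2}$ of the averaging projector.

Let $\hat J=J1_{|J|\le\ell}$. Since $\chi_h=\sqrt{\kappa/c}\,J_h+\tilde O(1/c)$, it remains to bound the matrices with entries $(\hat J_h^2-\mathbb E\hat J^2)/c$ and $\hat J_h\hat J_{\bar h}/c$. By Hoeffding's inequality and a union bound, their bilinear forms are $\tilde O(Nc^{-1/2})$ on $[-1,1]^N$.

Split unit vectors at height $c^{1/6}N^{-1/2}$. The low parts contribute $\tilde O(c^{-1/6})$. A high part has at most $c^{-1/3}N$ nonzero entries, so terms involving it contribute $\tilde O(c^{-1/6})$ by the adjacency bound. This proves (P3).

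## Appendix D: Two replicas

Fix $\mathcal D$ satisfying (P2) and (P3). For each unit take a law $\tilde\nu_v\ll\nu_v\otimes\nu_v$. A free half-edge now has a state $(x,y)$, with $x,y\in\{\pm1\}^8$. Let $\tilde\mu_h$ be its law, $\tilde\mu_\tau$ the average over a type, and $M_\tau=\mu_\tau\otimes\mu_\tau$. Put
$$\mathcal R=\sum_vD(\tilde\nu_v\|\nu_v^{\otimes2}),\qquad\mathcal I=\tfrac12\sum_\tau N_\tau D(\tilde\mu_\tau\|M_\tau),\qquad\mathcal S=\sum_\tau N_\tau|s_\tau|^2,$$
where $s_\tau$ lists the two one-replica marginals of $\tilde\mu_\tau-M_\tau$.

For a generic node, let $A_i$ be the symmetric $8\times8$ matrix with entries $E_{\tilde\nu_i}x^tx^s$ for $t,s$ in different replicas, and zero otherwise. Define $A_\tau$ in the same way from $\tilde\mu_\tau$, and put $\bar A=N^{-1}\sum A_i$.

**Proposition D.** *Suppose that $\tilde\mu_\tau(x,y)=\tilde\mu_{\bar\tau}(y,x)$ for all $\tau$, and $|\bar A|\le Cc^{-1/2}$. For large $c$ there are $\delta_c,C_c>0$ such that $\mathcal I\le(1-\delta_c)\mathcal R+C_c\mathcal S$.*

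*Proof. Step 1: an identity.* Let $1+\alpha_\tau(x)$ be the ratio of the $x$-marginals of $\tilde\mu_\tau$ and $M_\tau$. For a free link $e$ of type $\tau$, put
$$\hat\mu=M_\tau\,(1+\alpha_\tau(x))(1+\alpha_{\bar\tau}(y)),\qquad\zeta_e=E_{M_\tau}[\alpha_\tau(x)\alpha_{\bar\tau}(y)],$$
$$V_e=\sum\big[\tilde\mu_\tau\ln(\tilde\mu_\tau/\hat\mu)-\tilde\mu_\tau+\hat\mu\big]\ge0 .$$

At a generic node, let $D_i$ be the relative entropy of the law of $x$ with respect to $p_i^{\otimes2}$. Let $R_h=E_xD(\tilde\mu_h(\cdot|x)\|\tilde\mu_\tau(\cdot|x))$. Let $\mathcal E_i(x)$ be the quantity of Lemma B3 for the inputs given $x$. Put
$$\mathcal Q=\sum_{\rm boxes}D(\tilde\nu_v\|\nu_v^{\otimes2})+\sum_iD_i+\sum_hR_h+\sum_eV_e .$$
With $G_\tau=\tilde\mu_\tau(y|x)/M_\tau(y|x)$, the chain rule gives
$$\mathcal R-\mathcal I=\mathcal Q-\sum_e\zeta_e+\sum_iE\,\mathcal E_i-\sum_{h\text{ in boxes}}E_{\tilde\mu_h}\ln G_{\tau(h)}.\tag{D1}$$
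Call an error *negligible* if it is at most $\tilde O(c^{-1/20})\mathcal Q+C_c\mathcal S$.

Write $\omega_h=\tilde\mu_h-M_\tau$ and $\omega_\tau=\tilde\mu_\tau-M_\tau$. A box has at most $c^3$ free half-edges, so $\sum_{\rm boxes}|\omega_h|^2\le Cc^3\mathcal Q$. By (P2), Pinsker's inequality and Cauchy–Schwarz,
$$N|\bar A|^2\le C\mathcal Q,\qquad\sum_\tau N_\tau(|\alpha_\tau|^2+|\omega_\tau|^2)\le Cc\,\mathcal Q.\tag{D2}$$
In particular $\mathcal I\le Cc\mathcal Q$.

For the same reasons, the sum over box half-edges of $(|\omega_h|+|\omega_\tau|+|\bar A|)(|\omega_\tau|+|\bar A|)$ is negligible. So is the effect of boxes on type averages. We may therefore include or omit boxes in the sums below. Since $E_{\tilde\mu_h}\ln G_\tau\le\int(G_\tau-1)\,d\omega_h\le C|\omega_h||\omega_\tau|$, we may also drop the last term of (D1) when bounding from below.

*Step 2: expansion on a link.* Write $\chi=\chi_h$, $\bar\chi=\chi_{\bar h}$ and $(a^\pm)^t=a^{t\pm1}$. Then
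$$\mu_\tau(a,b)=p_i(a)p_j(b)\big[1+(\chi a^++\bar\chi a^-)\cdot b+\tilde O(1/c)\big].$$
Up to $O(|s_\tau|)$, the function $\alpha_\tau$ has conditional mean zero given either replica. By (D2) these corrections produce only negligible errors, and we omit them. For $\alpha=\alpha_{\bar\tau}(y)$ we obtain
$$\begin{aligned}E_M[\alpha|x]&\lesssim|\alpha|/c,\\ E_M[\alpha y|x]&=A_{\bar\tau}(\chi x^++\bar\chi x^-)+\tilde O(|\alpha|/c),\\ E_M[\alpha yy^\top|x]&=A_{\bar\tau}+\tilde O(c^{-1/2}|\alpha|).\end{aligned}\tag{D3}$$

Let $A^+_{ts}=A_{t+1,s+1}$, and let $\Lambda$ denote fixed bilinear forms. In the same way,
$$\zeta_e=\chi^2\langle A_\tau^+,A_{\bar\tau}\rangle+\bar\chi^2\langle A_{\bar\tau}^+,A_\tau\rangle+\chi\bar\chi\Lambda(A_\tau,A_{\bar\tau})+\tilde O(c^{-3/2}|\alpha_\tau||\alpha_{\bar\tau}|).$$
By (P3), up to negligible errors,
$$\sum_e\zeta_e=\kappa N\langle\bar A^+,\bar A\rangle\le\kappa N|\bar A|^2.\tag{D4}$$

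*Step 3: nodes.* Split $\Delta_h=\tilde\mu_h(\cdot|x)-M_\tau(\cdot|x)$ as
$$[\tilde\mu_h(\cdot|x)-\tilde\mu_\tau(\cdot|x)]+[\tilde\mu_\tau(\cdot|x)-(1+\alpha_{\bar\tau})M_\tau(\cdot|x)]+\alpha_{\bar\tau}M_\tau(\cdot|x).$$
The first bracket has mean square at most $2R_h$. The second has mean square at most $CV_e$ on average over the type. The last term is described by (D3). With (P3), the quantities $r_i,q_i,\rho_i$ of Lemma B3 therefore satisfy
$$\sum_iE\rho_i^2\lesssim\mathcal Q,\qquad\sum_iE|q_i-\bar A|^2\lesssim c^{-1/3}\mathcal Q.\tag{D5}$$

Put $\beta(x)=\kappa^{3/2}\bar Ax^+$. We claim that, for every $i$ and $x$,
$$\mathcal E_i\ge\beta\cdot r_i-\frac{1-\kappa}{2\kappa}|\beta|^2-\frac{\kappa^2}2|\bar A|^2-\tilde O\Big(c^{-1/20}(\rho_i^2+|\bar A|^2)+c^{3/20}|q_i-\bar A|^2\Big).$$
If $\rho_i\le c^{-1/20}$, this follows from (B5) by completing the square. Otherwise it follows from (B4), because $|\beta|,|\bar A|\le Cc^{-1/2}$ and
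$$|q_i-\bar A|\le c^{-3/20}+c^{3/20}|q_i-\bar A|^2\le c^{-1/20}\rho_i^2+c^{3/20}|q_i-\bar A|^2 .$$

By (D5) the summed error is negligible. Replace $u_h$ by $\chi_h/\sqrt\kappa$ in $r_i$, and define
$$\varphi_\tau(x,y)=\kappa\chi\,(\bar Ax^+)\cdot(y-E_M[y|x]),\qquad\varphi_e=\varphi_\tau(x,y)+\varphi_{\bar\tau}(y,x).$$
The uniform mean of $|\bar Ax^+|^2$ is $2|\bar A|^2$. So, up to negligible errors,
$$\sum_iE\mathcal E_i\ge\sum_eE_{\tilde\mu_\tau}\varphi_e-\Big[(1-\kappa)\kappa^2+\frac{\kappa^2}2\Big]N|\bar A|^2.\tag{D6}$$

*Step 4: links.* Let $\lambda=0.99$. Pointwise minimization over $\tilde\mu_\tau$ gives
$$\lambda V_e+E_{\tilde\mu_\tau}\varphi_e\ge\lambda\sum\hat\mu\,(1-e^{-\varphi_e/\lambda}).$$
By (D3) and $|\bar A|\le Cc^{-1/2}$,
$$\sum\hat\mu\,\varphi_\tau=2\kappa\chi^2\langle\bar A,A_{\bar\tau}\rangle+\chi\bar\chi\Lambda(\bar A,A_{\bar\tau}),$$
$$\sum\hat\mu\,\varphi_e^2=2\kappa^2(\chi^2+\bar\chi^2)|\bar A|^2+\chi\bar\chi\Lambda(\bar A,\bar A).$$
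The errors in these formulas, and the higher powers of $\varphi_e$, are $\tilde O(c^{-3/2})(|\alpha_\tau|^2+|\alpha_{\bar\tau}|^2+|\bar A|^2)$. Summing with (P3) gives, up to negligible errors,
$$\sum_e(\lambda V_e+E_{\tilde\mu_\tau}\varphi_e)\ge(2\kappa^2-\kappa^3/\lambda)N|\bar A|^2.\tag{D7}$$

Finally, (2) with $\ln G=\sum_{t<s}\bar A_{ts}x^tx^s$ gives $\sum D_i\ge(\frac12-\tilde O(c^{-1/2}))N|\bar A|^2$. Combining this with (D1), (D4), (D6) and (D7), we find, up to negligible errors,
$$\mathcal R-\mathcal I\ge(1-\lambda)\mathcal Q+\Big[\frac\lambda2-\kappa+\frac{\kappa^2}2+\kappa^3-\frac{\kappa^3}\lambda\Big]N|\bar A|^2 .$$
The bracket equals $(1-\kappa)^2/2$ at $\lambda=1$ and exceeds $0.05$ at $\lambda=0.99$. Thus $\mathcal R-\mathcal I\ge\mathcal Q/200-C_c\mathcal S$. Together with $\mathcal I\le Cc\mathcal Q$, this proves the proposition. ∎

## Appendix E: Second moment and end of the proof

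In this appendix constants may depend on $c$. By Markov's inequality, the bound of Proposition A(b) holds w.h.p. for the conditional expectation given $\mathcal D$. Fix a sequence of $\mathcal D$ with this property and (P1)–(P3), and let $\mathbb E$ average over the matching. Units are of finitely many kinds. Passing to subsequences, we assume that their frequencies converge.

### 1. The weighted count

Draw a sample from $\mathbf P=\bigotimes\nu_v$, and let $n_\tau$ count the states on half-edges of type $\tau$. Put
$$X_\tau=\sqrt{N_\tau}\Big(\frac{n_\tau}{N_\tau\mu_\tau}-1\Big),\qquad X\in\mathcal H=\bigoplus_\tau L_0^2(\mu_\tau),$$
where $L^2_0$ denotes functions of mean zero. Let $\mathsf S$ be the involution reversing types and states, and let $X_\pm$ be the components of $X$ in its eigenspaces. The covariance of $X$ tends to $1+\mathsf K$, where $\mathsf K$ comes from pairs of distinct half-edges in one unit.

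A sample is *typical* if $|X|\le1$ and its log-probability is within $N^{2/3}$ of the mean. It is *consistent* if matched half-edges have reversed states. Define
$$W=\sum_{\text{typical, consistent}}\mathbf P(\text{sample})\prod_{e\text{ free}}\mu_e(\text{state of }e)^{-1}.$$
Each term equals $e^{-N\Sigma+o(N)}$. Distinct terms give distinct solutions of (1) on the whole graph. Their overlaps are $\tilde O(c^{-1/2})$, so their period is exactly four. By (P1), it suffices to prove that $W\ge1/N$ w.h.p.

Counting matchings gives
$$\mathbb EW=E_{\mathbf P}\big[1\{\text{typical},\,X_-=0\}/\Pi\big].$$
Here $\Pi$ is the product, over pairs $\{\tau,\bar\tau\}$, of the multinomial probabilities of $n_\tau$ under $\mu_\tau$. For bounded $X$ we have $\Pi\sim\text{const}\cdot N^{-k/2}e^{-|X_+|^2/4}$, where $k=\frac12\dim\mathcal H$.

A generic node has allowed configurations that differ only in the input at one half-edge. Such changes, at types $\tau$ and $\bar\tau$, generate the whole lattice of imbalances $n_\tau-n_{\bar\tau}^\top$. By (P2), each change is available at $\Omega(N)$ independent units. The characteristic function of the imbalance is therefore at most $e^{-N|\theta|^2/C}$ on the dual torus.

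So the local limit theorem holds for $X_-$, jointly with weak convergence of $X_+$. The condition on the log-probability fails with probability at most $2e^{-N^{1/3}/C}$ and plays no role. Hence
$$\mathbb EW\to\frac{E_{1+\mathsf K}\big[\delta(X_-)e^{|X_+|^2/4}1_{|X|\le1}\big]}{E_1\big[\delta(X_-)e^{|X_+|^2/4}\big]}>0,\tag{E1}$$
where subscripts give Gaussian covariances. The normalization is fixed by the case of independent half-edges, for which the unrestricted sum is exactly one.

### 2. The second moment

Pairs with a mutual overlap above $Cc^{-1/2}$ contribute $o(1)$ to $\mathbb EW^2$, by Proposition A(b) and (P1). The remaining pairs obey the same formula as the first moment, with two-replica counts. We use $X,\Pi,k$ for these counts too, and divide the $X$-space into unit cubes.

Fix a cube. Consider the laws whose *expected* statistics satisfy four convex conditions: $X$ lies in the cube, $X_-=0$, both one-replica vectors have norm at most one, and $|\bar A|\le Cc^{-1/2}$. Let $\tilde{\mathbf P}$ minimize $\mathcal R=D(\tilde{\mathbf P}\|\mathbf P^{\otimes2})$ among them. It is a product over units.

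By Csiszár's projection inequality [15], $\mathbf P^{\otimes2}\le e^{-\mathcal R}\tilde{\mathbf P}$ on every sample satisfying these conditions. Proposition D applies to $\tilde{\mathbf P}$, with $\mathcal S=O(1)$.

By Stirling's formula, $1/\Pi\le CN^{k/2}e^{\mathcal I(X)}$. Moreover $\mathcal I(X)\ge|X|^2/C$, and $\mathcal I$ varies within a cube by at most $\delta_c\mathcal I/4+C$. The cube therefore contributes at most
$$CN^{k/2}e^{-\delta_c\mathcal R/2}\,\tilde{\mathbf P}(X_-=0).$$

Cubes with $\mathcal R>\sqrt N$ contribute $o(1)$ in total. If $\mathcal R\le\sqrt N$, all but $o(N)$ units have laws close to $\nu_v^{\otimes2}$, and the characteristic function bound gives $\tilde{\mathbf P}(X_-=0)\le CN^{-k/2}$. Such a cube at distance $\varrho$ from the origin contributes at most $Ce^{-\varrho^2/C}$. We may thus pass to the Gaussian limit.

The two-replica space is the sum of two copies of $\mathcal H$ and of $\bigoplus_\tau L_0^2(\mu_\tau)^{\otimes2}$. The covariance is block diagonal, and we write $1+\mathsf K_2$ for its last block. The first two blocks each reproduce (E1). Gaussian integration over the last gives
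$$\frac{\mathbb EW^2}{(\mathbb EW)^2}\to\det(1-\mathsf S\mathsf K_2)^{-1/2}<\infty.\tag{E2}$$

### 3. Conditioning on short loops

We use the following theorem [10, Theorem 1]. Suppose certain counts converge jointly to independent Poisson variables with means $\lambda_\omega$. Suppose that, under the law biased by $W$, they converge to independent Poisson variables with means $\lambda_\omega(1+\delta_\omega)$. If every $\delta_\omega>-1$ and
$$\mathbb EW^2/(\mathbb EW)^2\to\exp\sum\lambda_\omega\delta_\omega^2<\infty,$$
then $W/\mathbb EW$ converges in law to an almost surely positive variable.

Consider the multigraph of units and free links. Let $\omega$ run over patterns of loops, specifying the kinds of units and the half-edges used. By the usual factorial moment computation, their counts are asymptotically independent and Poisson, each link of type $\tau$ contributing a factor $1/N_\tau$.

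Under the biased law and given the sample, the matching is uniform among consistent ones. A link then contributes $1/(N_\tau\mu_\tau(\text{state}))$ if its two states agree, and zero otherwise. The sample still obeys the law of large numbers of $\mathbf P$, since its density is polynomially bounded. The same computation therefore gives
$$1+\delta_\omega=\operatorname{tr}\prod_j\mathsf P_j,$$
where $\mathsf P_j$ is the Markov kernel from the entering state to the reversed exiting state of the $j$th unit.

This trace is positive. Indeed, every unit allows two given free half-edges to carry states whose entries are all $+1$.

Now $\delta_\omega$ is the trace of the same product on functions of mean zero, and $\mathsf K_2$ is built from the tensor squares of these operators. Summing over loops of length $n$,
$$\sum_{|\omega|=n}\lambda_\omega\delta_\omega^2=\frac1{2n}\operatorname{tr}(\mathsf S\mathsf K_2)^n .$$
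Conditioning on finitely many counts can only lower the second moment, so the sum over $n$ is finite by (E2). By Abel's theorem it equals $-\frac12\ln\det(1-\mathsf S\mathsf K_2)$. The cited theorem applies, and $W\ge1/N$ w.h.p.

We have shown that, in the pairing model, the probability that $\mathcal G$ holds while $N^{-1}\ln n_4<\kappa^2/c-c^{-3/2+\delta}$ tends to zero. This remains true after conditioning on a simple graph. In that ensemble, $\mathcal G$ has probability at least $1-e^{-(\ln c)^2/C}-o(1)$. Together with Proposition A(a), this proves Theorem 3. ∎
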